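# Passive-Aggressive Algorithms Are Nearly Minimax for Realizable Regression over Every Compact Convex Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the passive-aggressive (PA) update is universal once its distance is adapted to the problem. Fix a compact convex set of weight vectors and a compact set of instances in any finite dimension. Let $V$ be the least worst-case sum of $q$-th powers of errors, $q\ge2$, that any algorithm can guarantee in $T$ rounds of noiseless regression. We prove that for some Bregman divergence, PA suffers loss $O(V\log^3T)$ when $q=2$ and $O_q(V\log^2T)$ when $q>2$. The same divergence gives the same bound for realizable classification, $\epsilon$-insensitive regression and uniclass prediction, and relative loss bounds for unrealizable data. It depends on the two sets, $q$ and $T$, and we do not claim that it is efficiently computable. For some classes, every algorithm for $\epsilon$-insensitive regression suffers loss $\Omega_q(V\log^2T/\log\log T)$, so the overhead is nearly tight when $q>2$. The main step shows that in a convex class an exact real label is worth only logarithmically many bits.

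## 1 Introduction

In this paper we ask how much is lost by restricting online learning to projections. The PA algorithm of Crammer, Dekel, Shalev-Shwartz and Singer [9] moves, on each round, to the nearest weight vector with zero loss on the latest example. One Euclidean argument bounds its squared loss for classification, regression and uniclass prediction. Those authors close by suggesting that Bregman projections might yield general loss bounds. We prove such bounds for every compact convex class, and we state them in terms of the best possible algorithm.

We first describe the setting. Weight vectors lie in a compact convex set $K\subset\mathbb R^n$ and instances lie in a compact set $X\subset\mathbb R^n$. Neither set needs to be symmetric. Define

$$\|w\|=\max_{x\in X}|w\cdot x|,\qquad \Delta=\max_{w,w'\in K}\|w-w'\| ,$$

and assume $\Delta>0$. Every norm on $\mathbb R^n$ arises from some $X$. The three tasks are listed in Table 1.

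| Problem | Example | Loss of $w$ |
|---|---|---|
| Classification | $x\in X,\ y\in\{-1,+1\}$ | $[\epsilon-y(w\cdot x)]_+$ |
| Regression | $x\in X,\ y\in\mathbb R$ | $[\lvert y-w\cdot x\rvert-\epsilon]_+$ |
| Uniclass | $z\in\mathbb R^n$ | $[\lVert z-w\rVert-\epsilon]_+$ |

Table 1: The three losses, with insensitivity $\epsilon\ge0$.

Our benchmark is *noiseless regression*, in which the learner is told $w^\star\cdot x_t$ with infinite precision. The benchmark algorithm may use unlimited memory and make arbitrary real predictions.

Without convexity this benchmark says nothing about the other tasks. Perturb the vertices of the cube $\{-1,+1\}^n$ slightly, so that any one coordinate identifies the vertex, and let $X$ be the standard basis. A noiseless learner errs only once, whereas a classifier can be made to err $n$ times.

We show that convexity reduces this advantage to logarithmic factors, and that a suitable PA algorithm comes within such factors of the benchmark (Thms. 1 and 6). At a single scale, we determine the largest possible advantage of exact labels up to constants (Thms. 5 and 7). For cumulative regression loss, we determine it up to a factor of $\log\log T$ (Thm. 7 and Prop. 8).

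**Related work:** Bregman projections go back to [5]. The closest result to ours is that of Srebro, Sridharan and Tewari [19], who showed that mirror descent has nearly optimal *regret* in online convex optimization; see also [12]. Like them, we build a potential from martingales by the method of Pisier [15]. They start from a regret bound against arbitrary linear losses. We start from a bound that holds only for exactly consistent labels.

Bartlett, Long and Williamson [2] observed that real labels can encode the target, and excluded this by adding noise or quantization. Sequential fat-shattering characterizes agnostic online learning [17] and gives upper bounds in the realizable case [10]. Entropy bounds for that case appear in [11]. Attias et al. [1] characterized noiseless regression by trees with exact labels. To our knowledge, the comparison of these two kinds of trees for convex classes is new. An offline relative is Carl's inequality between entropy numbers and Gelfand numbers [6].

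Our proofs also use Littlestone's optimal algorithm [13], the device of guessing its update rounds [3, 17], and chaining with offsets and random covers [16, 4]. The new ingredients are the rounding argument of Lemma 2 and the construction of Sec. 6.

## 2 A Unified Benchmark

Call $\ell:\mathbb R^n\to[0,\infty)$ *admissible* if it is convex and $|\ell(w)-\ell(w')|\le\|w-w'\|$ for all $w,w'$. All losses in Table 1 are admissible.

Fix $q\ge2$ and $T\ge2$. The benchmark is

$$V_q(T)=\inf_{\text{algorithms}}\ \sup_{w^\star\in K,\ x_1,\dots,x_T\in X}\ \sum_{t=1}^T|\hat y_t-w^\star\cdot x_t|^q .$$

Here $\hat y_t$ is a deterministic function of $x_1,\dots,x_t$ and the earlier labels $w^\star\cdot x_s$. We write $\log$ for the base-two logarithm, and $C_q,c_q$ for positive constants that depend only on $q$. Set

$$\Lambda=\log^3T\quad(q=2),\qquad \Lambda=\log^2T\quad(q>2).$$

An *exact $\gamma$-tree* for a nonempty set $S\subseteq K$ is a complete binary tree of the following kind. Each internal node carries an instance, and its two outgoing edges carry real labels at least $2\gamma$ apart. For each root-to-leaf path, some $w\in S$ produces exactly the labels on that path. Let $d_S(\gamma)$ be the largest depth of such a tree, and write $d(\gamma)=d_K(\gamma)$.

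An adversary can descend the tree by always choosing the label farther from the prediction. Hence $V_q(T)\ge\gamma^q\min\{d(\gamma),T\}$. In particular $V_q(T)\ge(\Delta/2)^q$.

Let $V$ be any upper bound on $V_q(T)$, and put $\alpha=2(V/T)^{1/q}$. The last two inequalities give

$$\Delta\le\alpha\sqrt T,\qquad d(\gamma)\le V/\gamma^q\le T/4\quad\text{for all }\gamma\ge\alpha. \tag{1}$$

## 3 A Bregman Algorithm for the Realizable Case

A differentiable convex function $\Psi:\mathbb R^n\to\mathbb R$ defines the divergence

$$D(u,w)=\Psi(u)-\Psi(w)-\nabla\Psi(w)\cdot(u-w).$$

The corresponding PA algorithm is given in Fig. 1. Its only state is the current weight vector.

> **Parameter:** a potential $\Psi$
>
> **Initialize:** $w_1\in\arg\min_K\Psi$
>
> For $t=1,\dots,T$:
> - Predict with $w_t$ and suffer $\ell_t(w_t)$.
> - If $\ell_t(w_t)=0$, set $w_{t+1}=w_t$.
> - Otherwise, choose $w_{t+1}\in\arg\min\{D(w,w_t):w\in K,\ \ell_t(w)=0\}$.

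Figure 1: The Bregman PA algorithm.

We will use the standard three-point inequality. Let $f$ be convex, and let $w^+$ minimize $D(\cdot,w)+f$ over a convex set. First-order optimality shows that every $u$ in that set satisfies

$$D(u,w)-D(u,w^+)\ \ge\ D(w^+,w)+f(w^+)-f(u). \tag{2}$$

## 4 Analysis

We state the main theorem, prove it through three lemmas, and then discuss its consequences.

**Theorem 1** *For all $K,X,q,T$ as above there is a differentiable convex $\Psi$ with the following property. If $\ell_1,\dots,\ell_T$ are admissible and vanish at a common point of $K$, then the algorithm of Fig. 1 satisfies*

$$\sum_{t=1}^T\ell_t(w_t)^q\le C_q\,\Lambda\,V_q(T).$$

The first lemma replaces exact labels by a few short hints. We cannot simply round a label, because the set of weight vectors consistent with the rounded value may no longer contain the target. Instead we move the target slightly, within the set consistent with all earlier rounded labels, until its next label falls on a grid.

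**Lemma 2** *Suppose $d=d(\gamma)<\infty$, and let $G=\lfloor(d+1)\Delta^2/(2\gamma^2)\rfloor+1$. There is a deterministic predictor that receives on each round only an instance and a hint in $\{0,\dots,G\}$, and has the following property. For every $w^\star\in K$ and every instance sequence, some hint sequence with at most $d$ nonzero entries puts every prediction within $3\gamma$ of $w^\star\cdot x_t$.*

**Proof:** The predictor keeps a nonempty convex set $S$, initially $K$. Given $x$, let

$$I=\{w\cdot x:w\in S\},\qquad S_y=\{w\in S:w\cdot x=y\}.$$

Call $y\in I$ *safe* if $d_{S_y}(\gamma)=d_S(\gamma)$. Two safe labels are less than $2\gamma$ apart, since otherwise their trees could be joined into a deeper tree for $S$. Let $p$ be a safe label if one exists, and any point of $I$ otherwise. In either case, no label at distance $2\gamma$ or more from $p$ is safe.

Put $\theta=\gamma/((d+1)\Delta)$. The interval $I$ contains at most $G$ multiples of $2\gamma\theta$. On hint $h\ge1$, the predictor outputs the $h$-th such multiple $y$ and replaces $S$ by $S_y$. If $h=0$, or there is no $h$-th multiple, it outputs $p$ and keeps $S$.

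We choose hints so that after $i$ nonzero hints,

$$d_S(\gamma)\le d-i,\qquad\text{and some }u\in S\text{ satisfies }\|u-w^\star\|\le\frac{i\gamma}{d+1}. \tag{3}$$

This holds initially with $u=w^\star$, and it forces $i\le d$.

If $|p-w^\star\cdot x|\le3\gamma$, give hint zero. Otherwise $\Delta>3\gamma$, so $\theta<1$, and also $|p-u\cdot x|>2\gamma$. Choose $v\in S$ with $v\cdot x=p$. By convexity, the points $u+s(v-u)$ with $0\le s\le\theta$ lie in $S$. Their labels fill an interval of length greater than $2\gamma\theta$. One of them, $u'$, therefore has a label $y$ on the grid. Give the hint that names $y$.

We have $u'\in S_y$ and

$$\|u'-w^\star\|\le\frac{i\gamma}{d+1}+\theta\Delta=\frac{(i+1)\gamma}{d+1}\le\gamma .$$

Thus the output $y$ is within $\gamma$ of $w^\star\cdot x$. It follows that $|y-p|>2\gamma$, so $y$ is not safe. This restores Eq. (3). ∎

A *dyadic martingale in $K$* is a finite sequence $u_t=u_{t-1}+\sigma_tv_t$ with all values in $K$. Here $u_0$ is fixed, the $\sigma_t$ are independent uniform signs, and $v_t$ is a function of $\sigma_1,\dots,\sigma_{t-1}$.

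**Lemma 3** *Every dyadic martingale in $K$, of any length, satisfies*

$$\mathbb E\sum_t\|v_t\|^q\,\mathbf 1\{\|v_t\|\ge12\alpha\}\le C_q\Lambda V .$$

**Proof:** Fix a threshold $b$ with $12\alpha\le b\le\Delta$. If there is no such $b$, the sum is zero. Call round $t$ *active* if $\|v_t\|\ge b$. Choose $x_t\in X$, as a function of the earlier signs, with $|v_t\cdot x_t|=\|v_t\|$. Put $\lambda_t=v_t\cdot x_t$ on active rounds and $\lambda_t=0$ otherwise.

Let $A=\sum_t\lambda_t^2$ and $a=\mathbb EA$, and assume $a>0$. If $u$ is the final value of the martingale, then

$$a=\mathbb E\sum_t\lambda_t\sigma_t\,(u-u_0)\cdot x_t . \tag{4}$$

Let $e_k=2^{-k}\Delta$, and let $J$ be the first index with $e_J\le b/2$. Then $e_J>b/4\ge3\alpha$, and $J\le\log T$ by Eq. (1).

For $k=1,\dots,J$, run the predictor of Lemma 2 on the active rounds with $\gamma=e_k/3$. Denote its outputs by $p^k_t$, and put $p_t^0=u_0\cdot x_t$. By Eq. (1), predictor $k$ has $G\le T^2$ and needs at most $d_k=V(3/e_k)^q$ nonzero hints.

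Draw all hints independently of each other and of the signs. With probability $\rho=1/(8T)$ a hint is uniform on $\{1,\dots,T^2\}$, and otherwise it is zero. For each sign sequence and each $k$, fix one *correct* hint sequence on the active rounds, as given by Lemma 2 for the target $u$. There are at most $A/b^2$ active rounds. The correct sequence therefore has probability at least $\exp(-H_k)$, where

$$H_k=d_k\ln(8T^3)+2\rho A/b^2 .$$

Let $z_t^k$ be $p_t^k-p_t^{k-1}$ clipped to $[-3e_k,3e_k]$. For a constant $\eta_k>0$, define

$$M_k=\mathbb E_{\rm hints}\exp\Big(\eta_k\sum_t\lambda_t\sigma_tz^k_t-\tfrac92\eta_k^2e_k^2A\Big).$$

For fixed hints, $\lambda_t$ and $z_t^k$ depend only on earlier signs. The inequality $\cosh s\le\exp(s^2/2)$ then gives $\mathbb EM_k\le1$, and so $\mathbb E\ln M_k\le0$.

Now keep only the correct hints in the expectation defining $M_k$. Since $H_k$ increases with $k$, under the correct hints we have

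$$\sum_t\lambda_t\sigma_tz^k_t\le\frac{\ln M_k+2H_k}{\eta_k}+\tfrac92\eta_ke_k^2A .$$

Under these hints $|p_t^k-u\cdot x_t|\le e_k$ for all $k\ge0$. Hence no clipping occurs and the $z_t^k$ telescope. The remainder $u\cdot x_t-p_t^J$ contributes at most $e_J\sum_t|\lambda_t|\le A/2$ to the sum in Eq. (4). Taking expectations and optimizing each $\eta_k$ gives

$$a\le\frac a2+6\sum_{k=1}^Je_k\sqrt{a\,\mathbb EH_k}.$$

Since $\sum_{k\ge1}e_k\le\Delta$, it follows that

$$\sqrt a\le12\sum_{k=1}^Je_k\sqrt{d_k\ln(8T^3)}+\frac{12\Delta\sqrt{2\rho}}{b}\sqrt a .$$

The last coefficient is at most $1/2$ by Eq. (1). Therefore

$$a\le C_qV\log T\,\Big(\sum_{k=1}^Je_k^{1-q/2}\Big)^2. \tag{5}$$

If $q=2$, take $b=12\alpha$ and use $J\le\log T$.

If $q>2$, the sum in Eq. (5) is geometric, so $a\le C_qVb^{2-q}\log T$. The rounds with $b\le\|v_t\|<2b$ thus contribute at most $C_qV\log T$ to the expectation in the lemma. At most $\log T$ such ranges cover $[12\alpha,\Delta]$. ∎

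**Lemma 4** *There is a differentiable convex $\Psi:\mathbb R^n\to\mathbb R$ with $\max_K\Psi-\min_K\Psi\le C_q\Lambda V$ and*

$$D(w',w)\ge\|w'-w\|^q-(48\alpha)^q\qquad\text{for all }w,w'\in K. \tag{6}$$

**Proof:** Put $\phi(s)=s^q\mathbf 1\{s\ge12\alpha\}$. Let $U(u)$ be the supremum of $\mathbb E\sum_t\phi(\|v_t\|)$ over dyadic martingales in $K$ that start at $u$. Lemma 3 gives $0\le U\le C_q\Lambda V$.

A martingale starting at a midpoint can first move to one of the two endpoints. Hence

$$U\Big(\frac{u+u'}2\Big)\ge\frac{U(u)+U(u')}2+\phi\Big(\frac{\|u-u'\|}2\Big). \tag{7}$$

Being bounded and midpoint concave, $U$ is concave. For $\kappa>0$, define

$$\Psi(w)=4^q\inf_{u\in K}\big(\kappa\|w-u\|_2^2-U(u)\big).$$

This is a multiple of a Moreau envelope, so it is convex and differentiable. On $K$ its values lie in $[-4^q\sup U,\,0]$.

For $w\in K$, the infimum may be restricted to points with $\kappa\|w-u\|_2^2\le\sup U$. Choose $\kappa$ so large that all such points satisfy $\|w-u\|\le12\alpha$.

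Let $s=\|w-w'\|$. If $s<48\alpha$, Eq. (6) follows from $D\ge0$. Otherwise, near-minimizers $u,u'$ for $w,w'$ satisfy $\|u-u'\|/2\ge s/4\ge12\alpha$. Use their midpoint in the infimum at $\bar w=(w+w')/2$. Eq. (7) gives

$$\Psi(w)+\Psi(w')-2\Psi(\bar w)\ge s^q .$$

Finally, $\nabla\Psi(w)\cdot(w'-w)\le2(\Psi(\bar w)-\Psi(w))$, so the left side is at most $D(w',w)$. ∎

**Proof of Theorem 1:** Take $V=V_q(T)$ and the potential of Lemma 4. Let $w^\star\in K$ be a common zero of the losses. Since $\ell_t(w_{t+1})=0$, we have $\ell_t(w_t)\le\|w_{t+1}-w_t\|$. Eqs. (2) and (6) give

$$D(w^\star,w_t)-D(w^\star,w_{t+1})\ge\ell_t(w_t)^q-(48\alpha)^q .$$

As $w_1$ minimizes $\Psi$ on $K$, we have $D(w^\star,w_1)\le\Psi(w^\star)-\Psi(w_1)$. Summing over $t$ bounds the cumulative loss by

$$B:=\max_K\Psi-\min_K\Psi+96^qV\ \le\ C_q\Lambda V. \tag{8}$$

∎

We now turn to the consequences. First, PA is minimax up to the factor $C_q\Lambda$ for realizable regression with *every* $\epsilon\ge0$. To see this, take any algorithm for the $\epsilon$-insensitive problem. When it predicts $\hat y$ and the noiseless label is $y$, feed it $y+\epsilon\,\mathrm{sign}(y-\hat y)$. The resulting sequence is realizable, and the algorithm's $\epsilon$-insensitive loss is $|y-\hat y|$. Its worst-case cumulative loss is therefore at least $V_q(T)$.

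Second, $\Psi$ does not depend on the task or on $\epsilon$. Any noiseless regression bound, however obtained, yields a single PA algorithm for all three rows of Table 1.

Lemma 2 also has a consequence at a single scale. The sequential fat-shattering dimension $\mathrm{fat}(\gamma)$ is the largest depth of a complete binary tree with the following property [17]. Its nodes carry pairs $(x,r)$, and for each path, with signs $\sigma_t$, some $w\in K$ satisfies $\sigma_t(w\cdot x_t-r_t)\ge\gamma$ along the whole path. Lemma 2 used only convexity and $\Delta<\infty$, so we state the result for function classes on any domain.

**Theorem 5** *Consider a convex class of real functions with diameter $\Delta<\infty$ in the supremum norm. If $d=d(\gamma)<\infty$, then*

$$d\le\mathrm{fat}(\gamma)\qquad\text{and}\qquad\mathrm{fat}(4\gamma)\le2d\log\Big(4+\frac{2(d+1)\Delta^2}{\gamma^2}\Big).$$

**Proof:** For the first inequality, take $r$ to be the midpoint of the two edge labels.

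For the second, take a $4\gamma$-shattered tree of depth $N$, and assign to each path a hint sequence from Lemma 2. Distinct paths receive distinct sequences. Otherwise, at the node where they separate, one prediction would be within $3\gamma$ of two values that are at least $8\gamma$ apart. Thus $2^N\le\sum_{i\le d}\binom NiG^i$.

If $d=0$ then $N=0$, and the claim is immediate if $N\le d$. Otherwise $z=N/d$ satisfies $2^z\le ezG\le4G\,2^{z/2}$. Hence $z\le2\log(4G)$. ∎

So, for bounded convex classes, finite noiseless mistake bounds at all scales are equivalent to finite sequential fat-shattering dimensions at all scales. By [17], the latter is equivalent to agnostic online learnability under the absolute loss.

## 5 A Relaxation for the Unrealizable Case

When the losses have no common zero, we replace the constraint by a penalty, as in the PA-II update of [8]. For a parameter $\beta>0$, set

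$$w_{t+1}\in\arg\min_{w\in K}\ D(w,w_t)+\beta^{1-q}\ell_t(w)^q. \tag{9}$$

The potential and the initialization are unchanged. For $q=2$ the next bound has the form of Thm. 3 of [9], and it also covers uniclass prediction.

**Theorem 6** *For any admissible losses and any $w^\star\in K$, the update of Eq. (9) satisfies*

$$\sum_{t=1}^T\ell_t(w_t)^q\le(1+\beta)^{q-1}C_q\Lambda V_q(T)+\Big(1+\frac1\beta\Big)^{q-1}\sum_{t=1}^T\ell_t(w^\star)^q .$$

**Proof:** Put $s=\|w_{t+1}-w_t\|$ and $l=\ell_t(w_{t+1})$. Then $\ell_t(w_t)\le s+l$, and Hölder's inequality gives $s^q+\beta^{1-q}l^q\ge(1+\beta)^{1-q}(s+l)^q$. By Eqs. (2) and (6),

$$D(w^\star,w_t)-D(w^\star,w_{t+1})\ge(1+\beta)^{1-q}\ell_t(w_t)^q-\beta^{1-q}\ell_t(w^\star)^q-(48\alpha)^q .$$

Sum over $t$ and apply Eq. (8). ∎

## 6 A Lower Bound

The proof of Thm. 1 loses one logarithm for the precision of a label and another for the number of scales. We now show that, up to a $\log\log T$ factor, both can occur in the same convex class.

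**Theorem 7** *(a) For every $q\ge2$ and all sufficiently large $T$, there are $K$ and $X$ such that every deterministic algorithm for regression with $\epsilon=1$ has cumulative $q$-th power loss at least*

$$c_q\,\frac{\log^2T}{\log\log T}\,V_q(T)$$

*on some realizable sequence of length $T$.*

*(b) There are convex classes and scales $\gamma$ with $\Delta\le32\gamma$, with $d(\gamma)$ arbitrarily large, and with $\mathrm{fat}(4\gamma)\ge c\,d(\gamma)\log d(\gamma)$ for an absolute constant $c>0$.*

The weight vectors will be distributions over long words. An instance asks for one bit of the next letter. The low-order digits of its label reveal the whole letter, and still lower digits reveal information about later parts of the word. The difficulty is that this information must survive the mixing of words.

**Proof:** Let $k$ be a large integer and let $1\le L\le k$. Set

$$\delta=4^{-k},\qquad\xi=\delta^3,\qquad\tau=k^{-2},\qquad\eta=k^{-6},\qquad N=k^82^{7k},$$

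$$m_j=Nk^{25(L-j)},\qquad a_j=m_j^{-1/q}\qquad(1\le j\le L).$$

A *letter* is an element of $\{-1,+1\}^k$. Give the letters $s$ distinct codes $c(s)\in[0,1)$ that are multiples of $2^{-k}$.

A *word* has $m=\sum_jm_j$ letters. Its positions are divided into consecutive *blocks* of lengths $m_1,\dots,m_L$. Each block is divided into $k$ equal *sections*, and also into $k^8$ equal *windows*.

A *node* is a prefix of a word. A node of length $h-1$ is said to be at position $h$. A *$j$-tail* is the part of a word after block $j$. A *mark* is a nonempty prefix of a $j$-tail that ends where a section ends. Each tail has at most $k^2$ marks. For a measure $\nu$ on tails, $\nu(u)$ is the mass of the tails that extend $u$, and $\nu(g)=\int g\,d\nu$.

*Step 1: hash functions.* For each position $h$ in a block $j<L$, we choose a function $g_h$ from $j$-tails to $[-1,1]$ so that the following holds.

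> (H) Let $\nu,\nu'$ be nonnegative measures of mass at most one on $j$-tails. Suppose that $|\nu(g_h)-\nu'(g_h)|\le4\eta$ for at least a $1/(2k)$ fraction of the positions in some window of block $j$. Then $|\nu(u)-\nu'(u)|<\tau/2$ for every mark $u$.

Fix a window $I$ and draw its functions independently, as follows. Give each mark $u$ an independent uniform $\zeta_u\in[-1,1]$. Let the value of $g$ on a tail be $k^{-2}$ times the sum of $\zeta_u$ over its marks.

Suppose $\lambda=\nu-\nu'$ has $|\lambda(u)|\ge\tau/2$ for some $u$. Conditioned on all variables except $\zeta_u$, the value $\lambda(g)$ is uniform on an interval of length at least $k^{-4}$. Hence $\Pr(|\lambda(g)|\le8\eta)\le16k^{-2}$.

Let $\psi$ equal one on $[-4\eta,4\eta]$, vanish outside $[-8\eta,8\eta]$, and be linear in between. It is $1/(4\eta)$-Lipschitz. Let $M$ be the number of $j$-tails. Symmetrization, contraction and Massart's lemma [18, Ch. 26] give

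$$\mathbb E\sup_{\|\lambda\|_1\le2}\Big(\frac1{|I|}\sum_{h\in I}\psi(\lambda(g_h))-\mathbb E\psi(\lambda(g))\Big)\le\frac1\eta\sqrt{\frac{2\ln(2M)}{|I|}}\le3k^{-2}.$$

The last step uses $\log M\le2k^{-24}m_j$ and $|I|=k^{-8}m_j$. Since $19k^{-2}<1/(2k)$, some outcome satisfies (H) for this window. Fix such an outcome for every window, and put $g_h=0$ in block $L$.

*Step 2: the class.* Let $K$ be the simplex of distributions on words. For each node $v$ at a position $h$ in block $j$, and each $i\le k$, include in $X$ the vector whose coordinate at the word $\omega$ is

$$x_{v,i}(\omega)=\mathbf 1\{v\text{ is a prefix of }\omega\}\ a_j\big(\omega_h(i)+\delta c(\omega_h)+\delta^2g_h(\omega)\big).$$

Here $g_h$ is applied to the $j$-tail of $\omega$. All coordinates have absolute value at most $2a_j$.

For $\epsilon=1$, the adversary builds a word bit by bit. It presents $x_{v,i}$ at the current node and sees the prediction $\hat y$. It then chooses the bit $\sigma=\omega_h(i)$ so that $\sigma\hat y\le0$, and gives the label $\sigma(1+a_j/2)$. The learner's loss is at least $a_j/2$.

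The completed word satisfies $a_j/2\le\sigma x_{v,i}(\omega)\le2a_j$ on every round, so its point mass has zero loss. In $km$ realizable rounds the learner therefore suffers at least

$$\sum_jkm_j(a_j/2)^q=2^{-q}kL. \tag{10}$$

We next prove that $V_q(T)\le4^{q+1}$ for every $T$. We first allow the noiseless learner to ask up to $N$ yes/no questions about the target $\mu\in K$, and we remove the questions at the end.

*Step 3: decoding a label.* Let $\mu(v)$ be the mass of the words that extend $v$, and let $p(v)$ be $\mu(v)$ rounded down to a multiple of $\xi$. Call $v$ *heavy* if $\mu(v)\ge\tau$. There are at most $k^2$ maximal heavy nodes $\pi_e$.

At the start, the learner asks for:

- the length of each $\pi_e$ and the values of $p$ along its prefixes;
- for each pair $\pi_e,\pi_{e'}$, the first position where they differ and their letters there.

The function $p$ is monotone along a path and takes at most $1/\xi+1$ values. So this costs $2^{6k}k^{O(1)}$ questions.

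Given a heavy node $v$, the learner can now compute $p(v)$. It picks any $\pi_e$ at least as long as $v$ whose recorded letters are consistent with $v$. Such a $\pi_e$ must extend $v$. Otherwise, the record of its first difference from a maximal heavy extension of $v$ would be inconsistent with $v$.

Call a position $h$ *bad* if some $\pi_e$ has length $h-1$, or has different values of $p$ at lengths $h-1$ and $h$. There are at most $k^2(1/\xi+1)$ bad positions, and the learner knows them. The other positions are *good*.

A heavy node $v$ at a good position $h$ in block $j$ has a unique heavy child $vs$, and $p(vs)=p(v)$. Let $\nu_v$ be the measure on $j$-tails induced by restricting $\mu$ to the words that extend $v$. The label $y=\mu\cdot x_{v,i}$ satisfies

$$\Big|\,y/a_j-p(v)\big(s(i)+\delta c(s)\big)-\delta^2\nu_v(g_h)\Big|\le2\xi. \tag{11}$$

Changing the letter $s$ changes the middle term by at least $\tau\delta2^{-k}/2$, which exceeds $2(\delta^2+2\xi)$. Thus the label determines $s$. It then determines $\nu_v(g_h)$ to within $2\delta$. We call this estimate a *reading*.

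*Step 4: the learner.* The learner keeps a set of nodes known to be heavy, closed under taking prefixes. On a repeated instance it repeats the label. On a new instance $x_{v,i}$, it predicts $a_jp(v)s(i)$ if the position is good and a child $vs$ is known to be heavy. Otherwise it predicts zero.

A *surprise* is a round with a new instance at a good position, prediction zero, and $|y|\ge2\tau a_j$. On such a round $v$ must be heavy. The learner decodes $s$, stores the reading, and adds $vs$ to the known nodes. Each node has at most one surprise.

When a node $w$ that ends a block $j<L$ first becomes known, the learner *looks ahead*. For each window of block $j$, it collects the readings at prefixes of $w$ in that window. If some nonnegative measure $\nu'$ of mass at most one matches them all within $2\eta$, it picks one such measure. For each mark $u$ with $\nu'(u)\ge\tau/2$, it asks whether $wu$ is heavy, and adds $wu$ to the known nodes if so.

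There are at most $k^2L$ such nodes $w$, each with $k^8$ windows, and each window leads to at most $2k^4$ questions. The total number of questions is therefore at most $N$ for large $k$.

*Step 5: counting surprises.* Suppose that more than $m_j/k$ prefixes of $w$ in block $j$ have surprises. We claim that the look-ahead at $w$ finds every heavy node $wu$ with $u$ a mark.

No proper prefix of $w$ can have a surprise after $w$ becomes known, so all these readings are available. Along the prefixes of $w$, the mass drops by more than $\eta$ in at most $k^6$ windows. These windows cover at most $m_j/k^2$ positions. Hence some other window has readings on at least a $1/(2k)$ fraction of its positions.

Let $v_0$ be the first prefix of $w$ in that window. For each later prefix $v$ in the window, $\nu_{v_0}-\nu_v$ is nonnegative and has mass at most $\eta$. Thus $\nu_{v_0}$ matches the readings within $\eta+2\delta\le2\eta$. The learner therefore finds some $\nu'$, and (H) applies to $\nu'$ and $\nu_{v_0}$. If $wu$ is heavy, then $\nu_{v_0}(u)\ge\tau$, so $\nu'(u)\ge\tau/2$. This proves the claim.

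Give a surprise in block $j$ the weight $1/m_j$. Fix a word $\omega$, and consider the surprises at its prefixes. If no block has weight above $1/k$, their total weight is at most one.

Otherwise let $j$ be the first such block. Blocks $1,\dots,j$ have total weight at most two. If a later block has a surprise, then the prefix $w$ of $\omega$ that ends block $j$ is known by the end of the first such round. By the claim, so is the longest heavy prefix of $\omega$ that ends a section. All subsequent surprises on $\omega$ lie in the next section. The later blocks therefore have weight at most $1/N+1/k$.

In all cases, the surprises on $\omega$ have total weight at most three. Averaging over $\omega\sim\mu$ gives

$$\sum_{v\text{ with a surprise}}\mu(v)/m_{j(v)}\le3, \tag{12}$$

where $j(v)$ is the block containing the position of $v$.

*Step 6: the loss.* We use $|y|\le2a_j\mu(v)$, and the fact that the masses of the nodes at one position sum to one. Repeated instances cost nothing. The remaining rounds are of four kinds.

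- Rounds at bad positions cost at most $k^2(1/\xi+1)\cdot k\,2^q/N\le2^q$ in total.
- Nonzero predictions have error at most $2\delta a_j$ by Eq. (11). At most $k^3$ instances per position are of this kind, so they cost at most $k^3L(2\delta)^q\le1$.
- Zero predictions with $|y|<2\tau a_j$ cost at most $2^q\tau^{q-1}\mu(v)/m_j$ each, and at most $2^q\tau^{q-1}kL\le2^q$ in total.
- Surprises cost at most $3\cdot2^q$ by Eq. (12).

The total is at most $6\cdot2^q$.

To remove the questions, run one copy of the learner for each of the $2^N$ answer strings. Clip all predictions to $[-2a_L,2a_L]$, and let a copy predict zero whenever its next step is undefined. One copy receives only correct answers.

If $\exp(-\kappa\cdot\text{loss})$ is concave in the prediction, the exponentially weighted average of $R$ experts has regret at most $(\ln R)/\kappa$ [7, Sec. 3.3]. The function $\exp(-\kappa|z|^q)$ is concave where $\kappa|z|^q\le(q-1)/q$. All errors satisfy $|z|^q\le4^q/N$, so we may take $\kappa=N/(2\cdot4^q)$. Hence, for every $T$,

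$$V_q(T)\le6\cdot2^q+2\cdot4^q\le4^{q+1}. \tag{13}$$

*Step 7: parameters.* For (a), take $k=\lfloor(\log T)/33\rfloor$ and $L=\lfloor k/\log k\rfloor$. Then $km\le2^{33k}\le T$. Pad the adversary's sequence with repeated examples, and compare Eqs. (10) and (13).

For (b), take $q=2$, $L=1$ and $\gamma=a_1/8$, so that $\Delta\le32\gamma$. Step 2 gives $\mathrm{fat}(4\gamma)\ge kN$, and Eq. (13) gives $d(\gamma)\le4096N$. Also $k\ge(\log N)/8$. Finally, Thm. 5 forces $d(\gamma)\to\infty$ as $k\to\infty$. ∎

## 7 Extensions

For regression, an algorithm that is not a projection method avoids the third logarithm at $q=2$. Together with Thm. 7, this determines the largest advantage of exact labels up to $\log\log T$ for every $q\ge2$.

**Proposition 8** *For every $\epsilon\ge0$ and $q\ge2$, some algorithm has cumulative $q$-th power loss at most $C_qV_q(T)\log^2T$ on all realizable $\epsilon$-insensitive regression sequences of length $T$.*

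**Proof:** Take $V=V_q(T)$ and $e_k=2^{-k}\Delta$. Let $J$ be the number of indices $k\ge1$ with $e_k\ge3\alpha$, so that $J\le\log T$. Write $I_t=[y_t-\epsilon,y_t+\epsilon]$.

At scale $k\le J$, run the predictor of Lemma 2 with $\gamma=e_k/3$ on every hint sequence with at most $d_k=V(3/e_k)^q$ nonzero entries. There are at most $(1+T^3)^{d_k}$ such sequences. Discard a sequence once its prediction is farther than $e_k$ from $I_t$. At least one sequence is never discarded.

Say that scale $k$ *fails* on a round if the median of its surviving predictions is farther than $e_k$ from $I_t$. Each failure discards at least half of the survivors. So scale $k$ fails at most $d_k\log(1+T^3)$ times.

On each round, start from $\hat y^0=w_0\cdot x_t$ for a fixed $w_0\in K$. Let $\hat y^k$ be the point within distance $e_{k-1}$ of $\hat y^{k-1}$ that is closest to the median at scale $k$. Predict $\hat y^J$.

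By induction, if scales $1,\dots,k$ do not fail, then $\hat y^k$ is within $e_k$ of $I_t$. Indeed, the allowed interval meets $I_t$, so $\hat y^k$ lies between the median and a point of $I_t$. The later moves total at most $2e_k$.

The loss is therefore at most $6e_k$ when the first failing scale is $k$, and at most $e_J<6\alpha$ when no scale fails. Summing the $q$-th powers proves the claim. ∎

Lemmas 2 and 3 do not depend on finite dimension. They therefore give a statement about the geometry of Banach spaces.

**Corollary 9** *Let $K$ and $X$ be the unit balls of a real Banach space and of its dual. If $\sup_TV_q(T)<\infty$ for some $q\ge2$, then for every $r>q$ the space has an equivalent norm with modulus of convexity of power type $r$.*

**Proof:** Apply Lemma 3 with $V=\sup_TV_q(T)$ and $T=2^i$ for each $i\ge1$. Every dyadic martingale in $K$ then satisfies

$$\mathbb E\sum_t\|v_t\|^r\le C\sum_{i\ge1}i^3\,2^{-i(r-q)/q}<\infty ,$$

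where $C$ does not depend on the martingale.

Define $U$ as in Lemma 4 with $\phi(s)=s^r$, and put $F=U(0)-U$. The function $F$ is even, convex and bounded, and hence Lipschitz on $K/2$. Eq. (7) gives $F(w)\ge\|w\|^r$. Thus $Q=\{F\le4^{-r}\}\subseteq K/4$ is the unit ball of an equivalent norm.

For $u,u'\in Q$, Eq. (7) and the Lipschitz bound show that $(1+c\|u-u'\|^r)(u+u')/2\in Q$, for a fixed $c>0$. This is the required modulus. ∎

Three questions remain open.

- For $q=2$, the best overhead in Thm. 1 lies between $\log^2T/\log\log T$ and $\log^3T$.
- Thm. 7 concerns $\epsilon>0$. It does not rule out a divergence for which PA is within a constant factor of the benchmark on noiseless data alone.
- Our potential is defined by a supremum over martingales. It would be useful to know for which classes a comparable potential admits efficient projections.
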